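# A short proof of Clarke stationarity for Mesh Adaptive Direct Search algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Audet and Dennis proved that a feasible limit of a refining subsequence of a Mesh Adaptive Direct Search (MADS) algorithm is Clarke stationary under three hypotheses: the objective is Lipschitz near the limit, the hypertangent cone there is nonempty, and the refining directions are dense in that cone. Their proof rests on a continuity theorem for the constrained generalized derivative. This note proves the same theorem from the definitions of the tangent cones and one Lipschitz inequality. The idea is to keep each rejected poll point fixed and move the frame center.

Under the first two hypotheses alone, a variant of the argument shows that the derivative is nonnegative along every refining direction, hypertangent or not. We also give a short proof that, with probability 1, the instance LTMADS satisfies the density hypothesis whenever its iterates converge to a feasible point.

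**Key words.** Mesh adaptive direct search (MADS), extreme barrier, Clarke stationarity, hypertangent cone, refining directions.

## 1. Introduction

We consider the minimization of $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ over a set $\Omega\subseteq\mathbb R^n$ by the MADS algorithms of Audet and Dennis [3]. These algorithms discard infeasible trial points. Their analysis therefore uses Jahn's version [8] of the Clarke derivative [5], which involves feasible points only:

$$
f^\circ(\hat x;v):=\limsup_{\substack{y\to\hat x,\ y\in\Omega\\ t\downarrow0,\ y+tv\in\Omega}}\frac{f(y+tv)-f(y)}{t}. \tag{1.1}
$$

The main convergence theorem [3, Theorem 3.13], restated below as Theorem 3.5, concerns a limit $\hat x\in\Omega$ of a refining subsequence. If $f$ is Lipschitz near $\hat x$, and the refining directions are dense in a nonempty hypertangent cone, then

$$
f^\circ(\hat x;v)\ge0\quad\text{for all } v \text{ in the Clarke tangent cone } T^{Cl}_\Omega(\hat x). \tag{1.2}
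$$

The difficulty lies on the boundary of the cone. An unsuccessful poll compares two points whose difference is only approximately parallel to $v$, whereas (1.1) requires two feasible points whose difference is exactly $tv$. Moving the poll point to correct the direction may take it out of $\Omega$.

Audet and Dennis proceed in two stages. They prove the inequality for hypertangent refining directions [3, Theorem 3.12], and extend it by a continuity theorem for $f^\circ(\hat x;\cdot)$ [3, Lemma 3.8 and Proposition 3.9]. The continuity theorem is the long part. It needs separate upper and lower estimates, a diagonal choice of nearly maximizing sequences, the convexity of the hypertangent cone, and Rockafellar's description [10] of that cone as the interior of the Clarke cone. The later treatments known to us keep these two stages, and the continuity theorem is quoted from [3] in, for instance, [6, 9, 11]. See [7] for a survey and [4] for a recent mesh-free method analyzed on the same plan.

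We prove (1.2) in one stage. We choose a refining direction that differs from $v$ by a small hypertangent vector, and correct the direction by moving the frame center. The poll point stays where it is, so it remains feasible. The center moves in a hypertangent direction, so it remains feasible too. One Lipschitz inequality finishes the proof.

Two ingredients have precedents. Lemma 3.4 is a classical step in the proof of Rockafellar's theorem (see [10] and [5, Theorem 2.4.8]), and we include its proof. A hypertangent displacement of a base point also occurs within the proof of [3, Proposition 3.9]. Our contribution is to select the poll steps so that this displacement applies to them directly. Neither the continuity theorem nor the separate treatment of hypertangent directions is then needed.

Section 2 lists the properties of MADS that we use. Section 3 contains the proof, which is complete at the end of Theorem 3.5, and then recovers the bypassed results in a stronger form. Section 4 verifies the density hypothesis for LTMADS, and Section 5 compares the two approaches.

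**Notation.** A norm $\|\cdot\|$ on $\mathbb R^n$ is fixed, and $B_\varepsilon(x)$ is the corresponding open ball. The barrier function $f_\Omega$ equals $f$ on $\Omega$ and $+\infty$ elsewhere. A limit superior over an empty family is $-\infty$.

## 2. Mesh Adaptive Direct Search algorithms

At iteration $k$, a MADS algorithm holds an incumbent $x_k\in\Omega$, a mesh size parameter $\Delta^m_k>0$, a poll size parameter $\Delta^p_k>0$, and a finite set $D_k$ of nonzero poll directions. There is a constant $c$ such that

$$
\Delta^m_k\|d\|\le c\,\Delta^p_k\quad\text{for all } k \text{ and all } d\in D_k. \tag{2.1}
$$

The algorithm looks for a mesh point with a lower value of $f_\Omega$, first by an optional SEARCH and then by a POLL of the points $x_k+\Delta^m_kd$, $d\in D_k$. If it finds one, the iteration is *successful* and $f_\Omega(x_{k+1})<f_\Omega(x_k)$. Otherwise $x_k$ is called a *minimal frame center*, the incumbent value is unchanged, and

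$$
f_\Omega(x_k+\Delta^m_kd)\ge f(x_k)\quad\text{for all } d\in D_k. \tag{2.2}
$$

No other feature of the algorithm is used in Section 3.

## 3. Convergence analysis

### 3.1. Preliminaries

The following notions are those of [3].

**Definition 3.1.** A subsequence $\{x_k\}_{k\in K}$ of minimal frame centers is *refining* if $\lim_{k\in K}\Delta^p_k=0$. Suppose that it converges to $\hat x$. A *refining direction* for $\hat x$ is a limit $\lim_{k\in L}d_k/\|d_k\|$, where $L\subseteq K$ is infinite, $d_k\in D_k$, and $x_k+\Delta^m_kd_k\in\Omega$ for $k\in L$.

Refining directions have unit length. They are said to be *dense* in a cone if their positive multiples are dense in it.

As in [3, Theorem 3.13], a convergent refining subsequence is part of the hypotheses. Its existence is a separate question, treated by a lattice argument in [12, 2]. We give that argument for LTMADS in Section 4.

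Fix $\hat x\in\Omega$. We call $(y_k,t_k)$ a *test sequence* if $y_k\in\Omega$, $y_k\to\hat x$, $t_k>0$ and $t_k\to0$. Thus $f^\circ(\hat x;v)$ is the supremum of $\limsup_k\,(f(y_k+t_kv)-f(y_k))/t_k$ over the test sequences with $y_k+t_kv\in\Omega$ for all large $k$.

Let $u$ be $s>0$ times a refining direction for $\hat x$. For $k\in L$, write $t_k=\Delta^m_k\|d_k\|/s$ and $u_k=s\,d_k/\|d_k\|$. By (2.1) and (2.2), $(x_k,t_k)_{k\in L}$ is a test sequence with

$$
u_k\to u,\qquad x_k+t_ku_k\in\Omega,\qquad f(x_k+t_ku_k)\ge f(x_k). \tag{3.1}
$$

### 3.2. Two tangent cones

**Definition 3.2** (Hypertangent cone). A vector $h$ belongs to $T^H_\Omega(\hat x)$ if there is an $\varepsilon>0$ such that $y+tw\in\Omega$ whenever $y\in\Omega\cap B_\varepsilon(\hat x)$, $w\in B_\varepsilon(h)$ and $0<t<\varepsilon$.

**Definition 3.3** (Clarke tangent cone). A vector $v$ belongs to $T^{Cl}_\Omega(\hat x)$ if for every test sequence $(y_k,t_k)$ there are vectors $v_k\to v$ with $y_k+t_kv_k\in\Omega$.

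We abbreviate $T^H_\Omega(\hat x)$ to $H$. Directly from Definition 3.2, $H$ is open and is stable under multiplication by positive scalars. Moreover, $h\in H$ if and only if

$$
y_k+t_kh_k\in\Omega\ \text{ for all large } k,\ \text{ for every test sequence } (y_k,t_k) \text{ and all } h_k\to h. \tag{3.2}
$$

Indeed, if $h\notin H$, the failure of the definition for $\varepsilon=1,\frac12,\frac13,\dots$ supplies sequences that violate (3.2). The other implication is immediate.

**Lemma 3.4.** *If $v\in T^{Cl}_\Omega(\hat x)$, then $v+H\subseteq H$.*

*Proof.* Let $h\in H$, let $(y_k,t_k)$ be a test sequence, and let $w_k\to v+h$. Choose $v_k\to v$ with $y_k+t_kv_k\in\Omega$. Then $(y_k+t_kv_k,\,t_k)$ is a test sequence and $w_k-v_k\to h$. By (3.2),

$$
y_k+t_kw_k=(y_k+t_kv_k)+t_k(w_k-v_k)\in\Omega
$$

for all large $k$. Hence $v+h$ satisfies (3.2). ∎

### 3.3. The stationarity theorem

**Theorem 3.5** (Audet and Dennis). *Let $\hat x\in\Omega$ be the limit of a refining subsequence, and let $f$ be Lipschitz near $\hat x$. Suppose that $T^H_\Omega(\hat x)$ is nonempty and that the refining directions for $\hat x$ are dense in it. Then $f^\circ(\hat x;v)\ge0$ for every $v\in T^{Cl}_\Omega(\hat x)$.*

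*Proof.* Let $\lambda$ be a Lipschitz constant for $f$ near $\hat x$, and fix $v\in T^{Cl}_\Omega(\hat x)$ and $\delta>0$. The set $v+(H\cap B_\delta(0))$ is nonempty and open, and it lies in $H$ by Lemma 3.4. It therefore contains a positive multiple $u$ of a refining direction. Take $x_k,t_k,u_k$ as in (3.1), and set

$$
z_k=x_k+t_k(u_k-v).
$$

Since $u_k-v\to u-v\in H$, property (3.2) gives $z_k\in\Omega$ for large $k$. Also $z_k\to\hat x$, and $z_k+t_kv$ is the feasible poll point $x_k+t_ku_k$. For large $k$, (3.1) and the Lipschitz condition give

$$
\frac{f(z_k+t_kv)-f(z_k)}{t_k}\ \ge\ \frac{f(x_k)-f(z_k)}{t_k}\ \ge\ -\lambda\|u_k-v\|.
$$

Hence $f^\circ(\hat x;v)\ge-\lambda\|u-v\|\ge-\lambda\delta$, and $\delta>0$ was arbitrary. ∎

**Example 3.6.** Let $\Omega=\{(a,b):b\ge a^2\}$ and $x_k=\hat x=0$. The vector $v=(1,0)$ is a Clarke tangent vector, but $x_k+tv$ is infeasible for every $t>0$. A feasible poll point $(t,\eta t)$ with $\eta>0$ thus cannot be replaced by $x_k+tv$. The proof keeps that point and replaces the center by the feasible point $(0,\eta t)$.

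The remaining stationarity results of [3, Section 3.4] follow at once. We say that $f$ is *strictly differentiable* at $\hat x$ if it is Lipschitz near $\hat x$ and, for each $v$, $(f(y+tv)-f(y))/t\to\nabla f(\hat x)^Tv$ as $y\to\hat x$ and $t\downarrow0$. The set $\Omega$ is *regular* at $\hat x$ if its contingent cone there equals $T^{Cl}_\Omega(\hat x)$.

**Corollary 3.7.** *Assume the hypotheses of Theorem 3.5.*

1. *If $f$ is strictly differentiable at $\hat x$, then $\nabla f(\hat x)^Tv\ge0$ for all $v\in T^{Cl}_\Omega(\hat x)$.*
2. *If $\Omega$ is regular at $\hat x$, then the conclusions of Theorem 3.5 and of item 1 hold on the contingent cone.*
3. *If $\hat x$ is interior to $\Omega$, then $0$ belongs to the Clarke generalized gradient $\partial f(\hat x)$.*

*Proof.* In item 1, the family in (1.1) is nonempty because $f^\circ(\hat x;v)\ge0$, and its quotients tend to $\nabla f(\hat x)^Tv$. Item 2 is the definition of regularity. In item 3, $T^{Cl}_\Omega(\hat x)=\mathbb R^n$ and (1.1) is the ordinary Clarke derivative. Its nonnegativity in all directions is the definition of $0\in\partial f(\hat x)$. ∎

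### 3.4. Individual refining directions

This subsection is not needed for Theorem 3.5. It shows that moving both ends of a step recovers the two intermediate results of [3], without their restrictions on the direction.

**Proposition 3.8.** *Let $f$ be Lipschitz near $\hat x\in\Omega$ with constant $\lambda$. Suppose that $B_\varepsilon(h)\subseteq H$ for some $h$ and $\varepsilon>0$, and put $C=\lambda(1+2\|h\|/\varepsilon)$. If $(y_k,t_k)$ is a test sequence, $u_k\to u$ and $y_k+t_ku_k\in\Omega$, then for every $v\in\mathbb R^n$,*

$$
f^\circ(\hat x;v)\ \ge\ \limsup_k\frac{f(y_k+t_ku_k)-f(y_k)}{t_k}-C\|u-v\|. \tag{3.3}
$$

*Proof.* Let $s>\|u-v\|/\varepsilon$, so that both $sh$ and $sh+u-v$ belong to $H$. By (3.2), the points

$$
z_k=y_k+t_k(sh+u_k-v)\qquad\text{and}\qquad z_k+t_kv=(y_k+t_ku_k)+t_k\,sh
$$

are feasible for large $k$. Applying the Lipschitz condition at each of them gives

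$$
\frac{f(z_k+t_kv)-f(z_k)}{t_k}\ \ge\ \frac{f(y_k+t_ku_k)-f(y_k)}{t_k}-\lambda\big(2s\|h\|+\|u_k-v\|\big).
$$

Take the limit superior in $k$, and then let $s\downarrow\|u-v\|/\varepsilon$. ∎

**Corollary 3.9.** *Let $f$ be Lipschitz near $\hat x\in\Omega$, and suppose that $T^H_\Omega(\hat x)\neq\emptyset$. Then*

1. *$f^\circ(\hat x;u)\ge0$ for every refining direction $u$ for $\hat x$;*
2. *$f^\circ(\hat x;\cdot)$ is finite and Lipschitz on $\mathbb R^n$.*

*Proof.* The nonempty open set $H$ contains a ball, so Proposition 3.8 applies. For item 1, use (3.1) in (3.3) with $v=u$.

For item 2, the choice $u_k=0$ gives $f^\circ(\hat x;v)\ge-C\|v\|$, while $f^\circ(\hat x;v)\le\lambda\|v\|$ is clear. Next take $u_k=u$ and the supremum over test sequences with $y_k+t_ku\in\Omega$. This gives $f^\circ(\hat x;v)\ge f^\circ(\hat x;u)-C\|u-v\|$, and $u$ and $v$ may be interchanged. ∎

Item 1 contains [3, Theorem 3.12], where $u$ must be hypertangent. Item 2 contains [3, Proposition 3.9], which concerns limits from within $H$.

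## 4. Dense refining directions for LTMADS

### 4.1. The instance

Both variants of LTMADS [3, Section 4.1] (see also [1]) have the following properties.

- The mesh size is $\Delta^m_k=4^{-\ell_k}$ for an integer *level* $\ell_k$, with $\ell_0=0$, and $\Delta^p_k\le n2^{-\ell_k}$.
- If $x_k$ is a minimal frame center, then $\ell_{k+1}=\ell_k+1$. Otherwise $\ell_{k+1}=\max\{\ell_k-1,0\}$.
- Starting from $x_0$, each trial point at iteration $k$ differs from a previously visited point by an element of $\Delta^m_k\mathbb Z^n$.
- The set $D_k$ has at most $2n$ elements and contains a random vector $b(\ell_k)$ that depends only on the level.

To generate $b(\ell)$, one uniformly chosen coordinate is set to $\pm2^\ell$, with a uniformly chosen sign. The other coordinates are independent uniform integers strictly between $-2^\ell$ and $2^\ell$. Each level uses fresh random choices, so we may regard $b(0),b(1),\dots$ as independent vectors drawn before the run.

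### 4.2. Convergence analysis

The estimate in the next lemma is essentially the one in the proof of [3, Theorem 4.3]. Let $S=\{v\in\mathbb R^n:\|v\|_\infty=1\}$.

**Lemma 4.1.** *Let $\Lambda$ be a fixed infinite set of levels. With probability 1, every point of $S$ is a cluster point of $\{2^{-\ell}b(\ell)\}_{\ell\in\Lambda}$.*

*Proof.* Fix a rational point $v\in S$, an index $i$ with $|v_i|=1$, and a rational $\varepsilon\in(0,1)$. The $i$th coordinate of $2^{-\ell}b(\ell)$ equals $v_i$ with probability $1/(2n)$. Given this, the other coordinates are independent and uniform on $2^{-\ell}\mathbb Z\cap(-1,1)$. Each interval $(v_j-\varepsilon,v_j+\varepsilon)\cap(-1,1)$ has length at least $\varepsilon$, so

$$
\liminf_{\ell\to\infty}P\big[\|2^{-\ell}b(\ell)-v\|_\infty<\varepsilon\big]\ \ge\ \frac1{2n}\Big(\frac\varepsilon2\Big)^{n-1}>0.
$$

These events are independent. By the second Borel–Cantelli lemma, almost surely they occur for infinitely many $\ell\in\Lambda$. There are countably many pairs $(v,\varepsilon)$, and the rational points are dense in $S$. ∎

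**Theorem 4.2.** *For either variant of LTMADS, the following statements hold.*

1. *Fix an infinite set $\Lambda$ of levels. With probability 1, whenever a refining subsequence converges to a point $\hat x\in\Omega$ and visits every level in $\Lambda$, every unit vector of $T^H_\Omega(\hat x)$ is a refining direction for $\hat x$.*
2. *With probability 1, if the whole sequence of iterates converges to a point $\hat x\in\Omega$, then every unit vector of $T^H_\Omega(\hat x)$ is a refining direction for $\hat x$. If in addition this cone is nonempty and $f$ is Lipschitz near $\hat x$, then (1.2) holds.*

*Proof.* For item 1, work on the event of Lemma 4.1, and let $v\in H$ be a unit vector. Then $b(\ell)/\|b(\ell)\|\to v$ along an infinite subset of $\Lambda$. For each level $\ell$ in this subset, choose an index $k$ of the refining subsequence with $\ell_k=\ell$, and put $d_k=b(\ell)\in D_k$. By (2.1) and (3.2), $x_k+\Delta^m_kd_k\in\Omega$ for all but finitely many of these indices. Thus $v$ is a refining direction.

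For item 2, we first show that the levels are unbounded. If $\ell_k\le m$ for all $k$, then the iterates lie in a bounded part of $x_0+4^{-m}\mathbb Z^n$, which is a finite set. Only finitely many iterations can then be successful, so $\ell_k\to\infty$, a contradiction.

The level starts at $0$ and rises only by one, and only at minimal frame centers. Hence for each $\ell$ there is a first iteration at which it passes from $\ell$ to $\ell+1$. These iterations form a refining subsequence that converges to $\hat x$ and visits every level. Apply item 1 with $\Lambda=\{0,1,2,\dots\}$, and then Theorem 3.5. ∎

Item 2 contains [3, Theorem 4.4]. Item 1 corresponds to [3, Theorem 4.3], which does not specify how the subsequence is selected. Some condition on the selection, such as our condition on levels, is necessary when $n\ge2$. After the run, any refining subsequence can be thinned until each normalized column of $D_k$ converges, and the thinned subsequence has at most $2n$ limiting poll directions.

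## 5. Discussion

The original proof of Theorem 3.5 takes a limit along the iterates to obtain values of $f^\circ$, and then takes a limit of those values as the direction varies. To justify the second limit, it must recover feasible pairs of points from the derivatives. The proof above keeps the pairs that the algorithm supplies. It requires no continuity of $f^\circ$, no convexity of either cone, and no quoted result from nonsmooth analysis.

The proof also uses the Lipschitz condition only between feasible points, and uses the algorithm only through (3.1). It is unaffected if the inequality in (3.1) is weakened to $f(x_k+t_ku_k)\ge f(x_k)-o(t_k)$. Under the same Lipschitz, hypertangent and density hypotheses, it therefore applies to barrier methods that require a sufficient decrease of order $o(t_k)$.

## References

[1] C. Audet, A. L. Custódio, and J. E. Dennis, Jr. Erratum: Mesh adaptive direct search algorithms for constrained optimization. *SIAM Journal on Optimization*, 18(4):1501–1503, 2008.

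[2] C. Audet and J. E. Dennis, Jr. Analysis of generalized pattern searches. *SIAM Journal on Optimization*, 13(3):889–903, 2003.

[3] C. Audet and J. E. Dennis, Jr. Mesh adaptive direct search algorithms for constrained optimization. *SIAM Journal on Optimization*, 17(1):188–217, 2006. Statement numbers refer to the authors' preprint.

[4] C. Audet, T. Denorme, Y. Diouane, S. Le Digabel, and C. Tribes. Adaptive direct search for blackbox optimization. arXiv:2507.23054, 2025.

[5] F. H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, New York, 1983.

[6] Y. Diouane, V. Picheny, R. Le Riche, and A. Scotto Di Perrotolo. TREGO: a trust-region framework for efficient global optimization. arXiv:2101.06808, 2021.

[7] K. J. Dzahini, F. Rinaldi, C. W. Royer, and D. Zeffiro. Direct-search methods in the year 2025: Theoretical guarantees and algorithmic paradigms. arXiv:2403.05322.

[8] J. Jahn. *Introduction to the Theory of Nonlinear Optimization*. Springer, Berlin, 1994.

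[9] S. Le Digabel, A. Lesage-Landry, L. Salomon, and C. Tribes. Efficient search strategies for constrained multiobjective blackbox optimization. arXiv:2504.02986, 2025.

[10] R. T. Rockafellar. Generalized directional derivatives and subgradients of nonconvex functions. *Canadian Journal of Mathematics*, 32(2):257–280, 1980.

[11] E. J. Silva and A. L. Custódio. An inexact restoration direct multisearch filter approach to multiobjective constrained derivative-free optimization. arXiv:2401.08277, 2024.

[12] V. Torczon. On the convergence of pattern search algorithms. *SIAM Journal on Optimization*, 7(1):1–25, 1997.
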